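\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{With discrete signals, the value of a dynamic\\ investment problem is almost polyhedral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
An investor may buy signals from several consultants, in any order and for as long as she likes, before she selects an action. With a finite horizon and finitely many signals her value function is polyhedral. With an unbounded horizon it can be strictly convex. We prove that the polyhedral structure survives up to a null set of slopes. If there are finitely many states, actions and consultants, the fees are positive, and the signals are discrete, then the Monge--Amp\`ere measure of the value, as a function of the prior, of the gains, or of the fees, is purely atomic. Along every line the value is therefore a countable sum of kinks. When the states can be told apart, the least expected cost of a sequential test is affine near almost every vector of prescribed error probabilities. Conversely, every consultant who is not discrete gives rise to a two-state problem whose value is not a sum of kinks.
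\end{quote}

\section{Introduction}

A decision maker (DM) who is unsure of the state of nature can usually pay to learn more before she acts. A fund commissions another report, and a physician orders another test. The value function of such a problem records how the DM responds to her circumstances. Its slope in a fee determines her demand for information, and its slopes in the gains determine how often she errs. Its curvature tells us how these quantities change.

In this paper we show that, when signals are discrete, all of this curvature sits at countably many points.

Our starting point is the investment problem of Cornfeld, Lehrer, and Solan (2024), which has two states, two projects, and finitely many consultants with finitely many signals. They prove that the value is piecewise linear in the prior if all log-likelihood ratios are integer multiples of one number. They also give an example, with one consultant, in which this condition fails and the value is strictly convex on the set of priors at which the investor consults. Their condition holds only on a null set of problems. What does the value look like in all the others?

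Finite-horizon approximation does not answer this question, because every convex function is a limit of polyhedral ones. One might expect the kinks to melt into a smooth curve as the horizon grows. We prove that they never do, not even in part.

Our main result, Theorem~\ref{thm:main}, allows any finite numbers of states, actions and consultants, countably many signals, and arbitrary positive fees. It needs no arithmetic or genericity assumption. It says that, as the prior (or the gains, or the fees) varies in an affine family, the subdifferentials of the value at countably many points contain almost all of its slopes. We call such a function \emph{almost polyhedral}. The theorem has three consequences.
\begin{itemize}
\item In the two-state problem the value is a linear function plus a series $\sum_k\mu_k(p-p_k)^+$ with $\mu_k>0$. The demand for consultations responds to the fee only by jumps.
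\item If every two states are distinguished by some consultant, then the least expected cost of identifying the state with prescribed error probabilities is affine near almost every vector of error levels.
\item With three or more states, consider an action that is uniquely best in some state. The set of full-support beliefs at which it is optimal to take this action at once has all of its Gaussian curvature at corners.
\end{itemize}

We then examine the scope of the theorem. In the two-state problem with finitely many signals, the number of kinks is finite exactly when optimal play from each prior generates finitely many posteriors. For almost every set of consultants the kinks are dense in the consultation region, provided the fee is small (Theorem~\ref{thm:finite}). Discreteness is necessary: every other consultant produces curvature that is not atomic in some two-state problem (Theorem~\ref{thm:converse}). Under discounting the main result extends to bandit problems with discrete observations, bounded payoffs, and arbitrary priors (Theorem~\ref{thm:discounted}). These results concern the shape of the value. They do not locate the kinks, nor do they bound the number of beliefs at which the DM switches consultants.

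The proof has two steps. The first uses the fact that the order in which consultants are approached does not affect what they say. We deduce that the value is a maximum of finitely many convex functions, all of which are less convex than \emph{a single}, arbitrarily small, convex function. The second step is geometric, and shows that any function with this property is almost polyhedral.

\paragraph{Related literature}
The recursive equation for Bayesian sequential problems and the convexity of their stopping regions are due to Arrow, Blackwell, and Girshick (1949) and Wald and Wolfowitz (1950). Chernoff (1959) added the choice of experiments. Much of the later work, such as Naghshvar and Javidi (2013), provides bounds and asymptotically optimal strategies. Novikov (2008) studies error-constrained tests with a choice of experiments through Lagrange multipliers, a reduction that we use below. In diffusion models, such as that of Moscarini and Smith (2001), the value is smooth where the DM experiments.

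Smallwood and Sondik (1973) proved that finite partially observed decision problems have a polyhedral value when the horizon is finite. Sondik (1978) gave a sufficient condition for an infinite horizon, and the rational ratio of Cornfeld, Lehrer, and Solan (2024) is another. Apart from the latter paper, the closest work is Christensen and Fischer (2019). They show that, in a class of stopping problems for random walks, a kink at the stopping boundary propagates to a dense set. Density of the kinks leaves open how much of the curvature they carry, which is the question answered here. We use the same propagation idea in the proof of Theorem~\ref{thm:converse}.

Indexing information by the separate output of each source is standard in bandit theory; see Mandelbaum (1986). The geometric step relies on a theorem of Larman (1971), in the form given by Drusvyatskiy and Lewis (2011).

\paragraph{The structure of the paper}
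Section~\ref{sec:model} describes the model, and Section~\ref{sec:fundamental} decomposes the value function. The main theorem is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}. Section~\ref{sec:number} studies the number of kinks. Sections~\ref{sec:converse} and~\ref{sec:discounted} treat consultants who are not discrete and discounted problems.

\section{The Model and the Main Results}

\subsection{The Model}\label{sec:model}

The set of states $\Omega$, the set of actions $A$, and the set of consultants $J=\{1,\dots,m\}$ are finite. The set of signals $S$ is finite or countable. In state $\omega$, action $a$ yields the gain $u(a,\omega)$. Consultant $j$ charges $c_j(\omega)>0$ and sends the signal $s$ with probability $S_j(s|\omega)$. Signals are independent given the state, and they are all that the DM observes. The prior $p$ has full support.

A \emph{history} lists the consultants approached so far and their signals. A \emph{strategy} $\sigma$ assigns to each history a \emph{move} in $A\cup J$. Selecting an action ends the problem. Let $N_j$ be the number of times that $j$ is consulted, and let $\tau=\sum_jN_j$.

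The prior, the gains and the fees matter only through the \emph{weights} $w(a,\omega)=p(\omega)u(a,\omega)$ and $w(j,\omega)=p(\omega)c_j(\omega)$. These range over
\[
\cW:=\dR^{A\times\Omega}\times(0,\infty)^{J\times\Omega}.
\]
The contribution of state $\omega$ to the payoff of $\sigma$ is
\[
\gamma_\omega(w;\sigma):=\sum_{a\in A}w(a,\omega)P^\sigma_\omega(a\text{ is selected})-\sum_{j\in J}w(j,\omega)E^\sigma_\omega[N_j]\ \in[-\infty,\infty),
\]
and the \emph{value} is $V(w):=\sup_\sigma\sum_\omega\gamma_\omega(w;\sigma)$. The weights are affine in each of $p$, $u$ and $c$ when the other two are fixed.

We refer to the model of Cornfeld, Lehrer, and Solan (2024) as the \emph{basic problem}. There $\Omega=\{r,\ell\}$, $A=\{R,L\}$, the set $S$ is finite, and all fees equal $c$. The gains $u(R,r)$ and $u(L,\ell)$ are positive and the other two are $0$. We write its value as $V_J(p,c)$, where $p$ is the probability of $r$. We denote by $(p_L,p_R)$ the possibly empty interval of priors at which $V_J$ exceeds the expected gains of both actions.

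\subsection{Fundamental properties of the investment problem}\label{sec:fundamental}

In this section we write the value as a maximum of finitely many convex functions with a common bound on their curvature.

It is convenient not to normalize beliefs. For $\lambda\in[0,\infty)^\Omega$ put $\|\lambda\|:=\sum_\omega\lambda(\omega)$ and
\[
V_\lambda(w):=\sup_\sigma\sum_{\omega:\,\lambda(\omega)>0}\lambda(\omega)\gamma_\omega(w;\sigma).
\]
Thus $V=V_{(1,\dots,1)}$. Let $\lambda^{j,s}(\omega):=\lambda(\omega)S_j(s|\omega)$. Throughout this section we fix $0<b\le B$ and let $w$ range over the convex set
\[
\cW(b,B):=\{w:\ |w(a,\omega)|\le B\text{ and }b\le w(j,\omega)\le B\text{ for all }a,j,\omega\}.
\]
Every compact subset of $\cW$ is contained in such a set. The first lemma is routine, and is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
The function $V_\lambda(w)$ is convex in $w$, and is subadditive and positively homogeneous in $\lambda$. It satisfies $|V_\lambda(w)|\le B\|\lambda\|$ and
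\begin{equation}\label{eq:bellman}
V_\lambda(w)=\max\Bigl\{\max_{a\in A}\sum_\omega\lambda(\omega)w(a,\omega),\ \max_{j\in J}\Bigl[\sum_{s\in S}V_{\lambda^{j,s}}(w)-\sum_\omega\lambda(\omega)w(j,\omega)\Bigr]\Bigr\}.
\end{equation}
A strategy whose move always attains the maximum in \eqref{eq:bellman}, at the updated $\lambda$, is optimal.
\end{lemma}

A move that attains this maximum is called \emph{optimal at $(\lambda,w)$}. Let $\Pi_j$ be the set of pairs of states that $j$ \emph{distinguishes}, namely, the pairs $(\omega,\omega')$ with $S_j(\cdot|\omega)\ne S_j(\cdot|\omega')$. The next lemma says that a consultant is worth his fee only if two states that he distinguishes are both fairly likely.

\begin{lemma}\label{lem:useful}
There is a constant $K$, which depends only on $b$, $B$ and $|\Omega|$, such that whenever consultant $j$ is optimal at $(\lambda,w)$,
\[
\|\lambda\|\le K\sum_{(\omega,\omega')\in\Pi_j}\sqrt{\lambda(\omega)\lambda(\omega')}.
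\]
\end{lemma}

\begin{proof}
We may assume that $\|\lambda\|=1$. Choose $\omega_0$ with $\lambda(\omega_0)\ge1/|\Omega|$. Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ is the restriction of $\lambda$ to the states that $j$ does not distinguish from $\omega_0$. Then $(\lambda')^{j,s}=S_j(s|\omega_0)\lambda'$. Since $j$ is optimal, subadditivity and homogeneity give
\begin{equation}\label{eq:upper}
V_\lambda\le\sum_sV_{\lambda^{j,s}}-b\le V_{\lambda'}+B\|\lambda''\|-b .
\end{equation}

In the supremum that defines $V_{\lambda'}$ we need only consider strategies whose payoff is at least $-B$. Such a strategy satisfies $\sum_\omega\lambda'(\omega)E_\omega[\tau]\le2B/b$. Truncate it by forcing an action after $T:=\lceil8B^2/b^2\rceil$ consultations. By Markov's inequality, its payoff under $\lambda'$ falls by at most $2B\cdot2B/(bT)\le b/2$. The truncated strategy has $\gamma_\omega\ge-B(T+1)$ in every state. Hence
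\begin{equation}\label{eq:lower}
V_\lambda\ge V_{\lambda'}-b/2-B(T+1)\|\lambda''\|.
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, $\|\lambda''\|\ge\theta:=b/(2B(T+2))$. So there is a state $\omega_1$ with $(\omega_0,\omega_1)\in\Pi_j$ and $\lambda(\omega_1)\ge\theta/|\Omega|$. Take $K=|\Omega|/\sqrt\theta$.
\end{proof}

\begin{definition}
A \emph{file} is a list $D=(D_1,\dots,D_m)$ of finite sequences of signals. In the file of a history, $D_j$ is the sequence of signals sent by consultant $j$. The \emph{likelihood} of $D$ is the vector $\lambda_D(\omega):=\prod_j\prod_{k\le|D_j|}S_j(D_{j,k}|\omega)$.
\end{definition}

A file forgets only how the consultations were interleaved. This matters for the following reason. In each state, the likelihoods of all histories of length $n$ add up to $m^n$, whereas the likelihoods of all files of total length $n$ add up to a polynomial in $n$.

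\begin{lemma}\label{lem:decomposition}
For every $\ep>0$ there are finitely many convex functions $f_1,\dots,f_I$ and a convex function $H$ on $\cW(b,B)$ such that
\[
V=\max_if_i,\qquad |H|\le\ep,\qquad H-f_i\text{ is convex for every }i.
\]
\end{lemma}

\begin{proof}
Fix an integer $n\ge1$ and a finite set $S_0\subseteq S$. Let $\cD$ be the set of files $D$ that satisfy $|D_j|\le n$ for all $j$, together with at least one of the following conditions:
\begin{itemize}
\item[(a)] some consultant $j$ with $|D_j|=n$ is optimal at $(\lambda_D,w)$ for some $w\in\cW(b,B)$;
\item[(b)] $D$ contains a signal outside $S_0$.
\end{itemize}

We first bound the total likelihood of $\cD$. Let $\beta_j(\omega,\omega'):=\sum_s\sqrt{S_j(s|\omega)S_j(s|\omega')}$. By the Cauchy--Schwarz inequality this number is at most $1$, and there is $\beta\in(0,1)$ such that it is at most $\beta$ whenever $(\omega,\omega')\in\Pi_j$. Summing over all files with given lengths $n_1,\dots,n_m$, we have
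\[
\sum_D\sqrt{\lambda_D(\omega)\lambda_D(\omega')}=\prod_{j\in J}\beta_j(\omega,\omega')^{n_j}.
\]
Apply Lemma~\ref{lem:useful} to the files in (a), and a union bound to the files in (b). This gives
\[
\sum_{D\in\cD}\|\lambda_D\|\le m(n+1)^{m-1}K|\Omega|^2\beta^n+(n+1)^m|\Omega|\,mn\max_{j,\omega}S_j(S\setminus S_0|\omega).
\]
Choose $n$, and then $S_0$, so that the right-hand side is at most $\ep/B$. The series
\[
H:=\sum_{D\in\cD}V_{\lambda_D}
\]
converges uniformly to a convex function with $|H|\le\ep$.

Fix an order on the moves. With each $w\in\cW(b,B)$ associate the following \emph{plan}, which starts at the empty history. If the current file $D$ lies in $\cD$, the plan halts. Otherwise it makes the first move that is optimal at $(\lambda_D,w)$.

By (a), a plan never approaches a consultant more than $n$ times. By (b), it makes moves only at files whose signals all lie in $S_0$. There are finitely many such files, and hence only finitely many different plans. Number them $1,\dots,I$.

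Two different histories that are consistent with the same plan have different files. This is clear if their lengths differ. Otherwise, consider the first stage at which they differ. At that stage the plan approached the same consultant $j$ in both histories and received different signals, and these signals occupy the same position in $D_j$.

Let $\cD_i\subseteq\cD$ be the set of files at which plan $i$ halts. Let $g_i(w)$ be the expected gain less the expected fees that the plan collects before it ends or halts. This is a linear function of $w$. Define the convex function
\[
f_i:=g_i+\sum_{D\in\cD_i}V_{\lambda_D}.
\]
Now iterate \eqref{eq:bellman} along plan $i$. By the previous paragraph each file in $\cD_i$ appears exactly once. We obtain $V\ge f_i$, with equality at every $w$ whose plan is $i$. Thus $V=\max_if_i$. Finally,
\[
H-f_i=-g_i+\sum_{D\in\cD\setminus\cD_i}V_{\lambda_D}
\]
is convex.
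\end{proof}

\subsection{Almost polyhedral value functions}\label{sec:main}

Let $f$ be a convex function on an open convex set $U\subseteq\dR^d$. Denote its subdifferential at $x$ by $\partial f(x)$, and put $\partial f(E):=\bigcup_{x\in E}\partial f(x)$. The \emph{Monge--Amp\`ere measure} of $f$ is $M_f(E):=|\partial f(E)|$, where $|\cdot|$ is Lebesgue measure. It is the volume of the set of slopes that $f$ has on $E$. When $d=1$ it is the second derivative of $f$, viewed as a measure. We use three known facts.
\begin{itemize}
\item[(F1)] $M_f$ is a Borel measure on $U$, finite on compact sets (Figalli, 2017, Chapter~2).
\item[(F2)] If $f$ and $g$ are convex, then $M_{f+g}\ge M_f+M_g$ (Figalli, 2017, Chapter~2).
\item[(F3)] The union over $x$ of the relative boundaries of the sets $\partial f(x)$ has Lebesgue measure zero (Drusvyatskiy and Lewis, 2011, Theorem~3.3).
\end{itemize}
The atoms of $M_f$ are the points at which $\partial f(x)$ has dimension $d$. By (F1) there are at most countably many of them. For a polyhedral function they correspond to the vertices of the graph, and they carry all of $M_f$.

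\begin{definition}
The function $f$ is \emph{almost polyhedral} if $M_f$ is purely atomic, that is, if $|\partial f(U\setminus X)|=0$ for some countable set $X\subseteq U$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Omega$, $A$ and $J$ be finite, and let $S$ be finite or countable. For every $d\ge1$, every open convex set $U\subseteq\dR^d$, and every affine map $w:U\to\cW$, the function $x\mapsto V(w(x))$ is almost polyhedral.
\end{theorem}

The theorem follows from Lemma~\ref{lem:decomposition} and the next lemma. The idea of the latter is to cover the subdifferentials of dimension less than $d$ by about $q^{d-1}$ sets, each of volume about $q^{-d}$.

\begin{lemma}\label{lem:geometry}
Let $f$ be a Lipschitz convex function on an open ball $U\subseteq\dR^d$. Suppose that for every $\ep>0$ there are finitely many convex functions $f_i$ and an $\ep$-Lipschitz convex function $H$ on $U$ such that $f=\max_if_i$ and every $H-f_i$ is convex. Then $f$ is almost polyhedral.
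\end{lemma}

\begin{proof}
Let $\kappa$ be a Lipschitz constant of $f$, write $F_x:=\partial f(x)$, and let $X$ be the set of atoms of $M_f$. For $\eta>0$, let $Z_\eta$ be the set of points $y$ with the following property: there is $x\notin X$ such that $y\in F_x$, and $F_x$ contains every point of its affine hull that lies within distance $\eta$ of $y$. By (F3), almost every point of $\partial f(U\setminus X)$ lies in $Z_{1/k}$ for some integer $k$. It therefore suffices to show that $Z_\eta$ is null for each fixed $\eta$.

Cover the closed ball of radius $\kappa$ around the origin by closed sets $C_1,\dots,C_N$ of diameter at most $\eta$. Let $q\ge d$ be an integer, and take the functions $f_i$ and $H$ that correspond to $\ep=1/q$. Note that $N$ does not depend on $q$.

For $e\in\{1,\dots,N\}$ and $x\in U$, let $i_e(x)$ be the least index $i$ such that
\begin{equation}\label{eq:active}
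f_i(x)=f(x)\quad\text{and}\quad\partial f_i(x)\cap C_e\ne\emptyset .
\end{equation}
If there is no such index, put $i_e(x)=1$. For each $i$, condition \eqref{eq:active} defines a relatively closed subset of $U$. Hence $i_e$ is a Borel function.

\medskip\noindent\emph{Step 1: representing a point of $Z_\eta$.}
Let $y\in Z_\eta$, and let $x$ be as in the definition of $Z_\eta$. For each $e$ for which \eqref{eq:active} has a solution, pick $y_e\in\partial f_{i_e(x)}(x)\cap C_e$. Let $P$ be the convex hull of these points. The set $F_x$ is the convex hull of the sets $\partial f_i(x)$ with $f_i(x)=f(x)$. Therefore $P\subseteq F_x$, and every point of $F_x$ is within distance $\eta$ of $P$.

We claim that $y\in P$. If not, let $y'$ be the point of $P$ nearest to $y$. The point $y+\eta(y-y')/|y-y'|$ belongs to $F_x$, and its distance from $P$ exceeds $\eta$, a contradiction.

Since $x\notin X$, the dimension of $P$ is at most $d-1$. By Carath\'eodory's theorem, $y$ is a convex combination of $d$ of the chosen points, say $y=\sum_{k=1}^d\alpha_ky_{e_k}$.

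\medskip\noindent\emph{Step 2: rounding the coefficients.}
Put $n_k:=\lfloor q\alpha_k\rfloor$ and $t:=1-\sum_kn_k/q$, so that $0\le t<d/q$. Then
\[
y=\sum_k\frac{n_k}{q}\,y_{e_k}+\sum_k\Bigl(\alpha_k-\frac{n_k}{q}\Bigr)y_{e_k},
\]
and the second sum belongs to $tF_x$. Hence $y\in\partial g(x)$, where
\begin{equation}\label{eq:g}
g:=\sum_{k=1}^d\frac{n_k}{q}\,f_{i_{e_k}(x)}+tf .
\end{equation}
Call $(e_1,\dots,e_d,n_1,\dots,n_d)$ a \emph{label} of $y$. Since $q-d<\sum_kn_k\le q$, there are at most $N^dd(q+1)^{d-1}$ labels.

\medskip\noindent\emph{Step 3: the volume of a label.}
Let $G:=H+(d/q)f$. For every function $g$ of the form \eqref{eq:g}, the difference
\[
G-g=\sum_k\frac{n_k}{q}\bigl(H-f_{i_{e_k}(x)}\bigr)+tH+\Bigl(\frac dq-t\Bigr)f
\]
is convex. By (F2), $M_g\le M_G$.

Fix a label, and partition $U$ into finitely many Borel sets $E$ according to the value of $(i_{e_1}(x),\dots,i_{e_d}(x))$. For all $x\in E$, formula \eqref{eq:g} gives the same function $g_E$. Every point with this label lies in $\bigcup_E\partial g_E(E)$. The measure of this set is at most
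\[
\sum_EM_{g_E}(E)\le\sum_EM_G(E)=M_G(U)\le v_d\Bigl(\frac{1+d\kappa}{q}\Bigr)^d,
\]
where $v_d$ is the volume of the unit ball. The last inequality holds because $G$ is $(1+d\kappa)/q$-Lipschitz.

Summing over the labels, the outer measure of $Z_\eta$ is at most
\[
N^dd\,v_d(1+d\kappa)^d\,\frac{(q+1)^{d-1}}{q^d},
\]
which tends to $0$ as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a closed ball of radius $2\rho$ contained in $U$. Its image under $w$ lies in some $\cW(b,B)$. Compose the functions of Lemma~\ref{lem:decomposition} with $w$. A convex function whose absolute value is at most $\ep$ on this ball is $(2\ep/\rho)$-Lipschitz on the concentric open ball of radius $\rho$. So Lemma~\ref{lem:geometry} applies on the smaller ball. Countably many of the smaller balls cover $U$.
\end{proof}

\subsection{Demand, sequential tests, and stopping regions}\label{sec:applications}

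When $d=1$, Theorem~\ref{thm:main} says that the slope of the value increases only by jumps. For the basic problem this yields the following counterpart of Theorem~2 of Cornfeld, Lehrer, and Solan (2024), with no condition on the consultants.

\begin{corollary}\label{cor:kinks}
In the basic problem the following statements hold.
\begin{itemize}
\item[(i)] For every $c>0$ there are at most countably many beliefs $p_k\in(0,1)$ and numbers $\mu_k>0$ such that
\[
V_J(p,c)=(1-p)u(L,\ell)+\sum_k\mu_k(p-p_k)^+\qquad\text{for all }p\in[0,1].
\]
\item[(ii)] For every $p\in(0,1)$ there are at most countably many fees $c_k>0$ and numbers $\nu_k>0$ such that, at every fee $c>0$ other than the $c_k$, every optimal strategy satisfies $E[\tau]=\sum_{k:\,c_k>c}\nu_k$.
\end{itemize}
\end{corollary}

\begin{proof}
A strategy that begins with a consultation yields at most $pu(R,r)+(1-p)u(L,\ell)-c$. Hence $V_J$ equals $(1-p)u(L,\ell)$ near $p=0$ and $pu(R,r)$ near $p=1$, and it does not depend on $c$ when $c$ is large. By Theorem~\ref{thm:main}, its second derivatives in $p$ and in $c$ are purely atomic measures. Integrating the first twice gives (i). Integrating the second once gives $-\partial V_J/\partial c=\sum_{k:\,c_k>c}\nu_k$ away from the atoms. The payoff of an optimal strategy, as a function of the fee, is a supporting line of $V_J(p,\cdot)$ with slope $-E[\tau]$. This gives (ii).
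\end{proof}

The next two corollaries use the theorem in higher dimension. Let $A=\Omega$, so that the DM has to name the state, and fix the prior and the fees. A \emph{test} is a lottery over finitely many strategies. For $\alpha\in(0,\infty)^\Omega$, let $\Gamma(\alpha)$ be the infimum of the expected total fee over the tests that, in each state $\omega$, err with probability at most $\alpha_\omega$.

\begin{corollary}\label{cor:tests}
Suppose that every two states are distinguished by some consultant. Then $\Gamma$ is affine in a neighborhood of Lebesgue-almost every $\alpha$.
\end{corollary}

\begin{proof}
The function $\Gamma$ is convex and non-increasing. It is finite, because consulting every consultant sufficiently many times makes all errors small. So it has a subgradient $x\le0$ at every point.

Let $T\subseteq\Omega$ be nonempty. Put $U_T:=(-\infty,0)^T$, and regard its elements also as vectors in $\dR^\Omega$ that vanish outside $T$. For $x\in U_T$, let $f_T(x)$ be the value for the weights $w(a,\omega)=x_\omega\mathbf 1_{\{a\ne\omega\}}$ and $w(j,\omega)=p(\omega)c_j(\omega)$. This is the supremum over tests of $x\cdot(\text{error vector})$ less the expected fee. Since $x\le0$,
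\begin{equation}\label{eq:dual}
f_T(x)=\sup_{\alpha\in(0,\infty)^\Omega}\bigl(x\cdot\alpha-\Gamma(\alpha)\bigr).
\end{equation}
By Theorem~\ref{thm:main} there is a countable set $X_T$ such that $\partial f_T(U_T\setminus X_T)$ is null in $\dR^T$.

Suppose that $x\in\partial\Gamma(\alpha)$ has support $T$. Then $\alpha$ attains the supremum in \eqref{eq:dual}, so the restriction of $\alpha$ to $T$ lies in $\partial f_T(x)$. Consequently, for almost every $\alpha$, all subgradients of $\Gamma$ at $\alpha$ lie in the countable set $\{0\}\cup\bigcup_TX_T$. For each $x$ in this set, $\{\alpha:x\in\partial\Gamma(\alpha)\}$ is a convex set on which $\Gamma$ is affine. The boundary of a convex set is null, so almost every $\alpha$ is interior to one of these sets.
\end{proof}

Thus countably many flat facets cover almost all of the efficient frontier between errors and expected cost.

Now let $A$ be arbitrary again, fix the gains and the fees, and let $d=|\Omega|-1\ge2$. Regard the set $\Delta$ of full-support priors as an open subset of $\dR^d$. The \emph{stopping region} of action $a$ is the convex set of priors in $\Delta$ at which it is optimal to select $a$ at once. We consider only its boundary points that lie in $\Delta$. Such a point is a \emph{corner} if its normal cone has dimension $d$.

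\begin{corollary}\label{cor:regions}
Suppose that $a$ is the unique best action in some state. The outer unit normals of its stopping region, at the boundary points that are not corners, form a null subset of the sphere. In particular, with three states every continuously differentiable arc of the boundary is a line segment.
\end{corollary}

\begin{proof}
At the prior $p$, let $g(p)$ be the largest of the terms in \eqref{eq:bellman} that belong to moves other than $a$, less the term that belongs to $a$. The function $g$ is convex, and the stopping region is $\{g\le0\}$. The function $h:=\max\{0,g\}$ differs from the value by an affine function, so it is almost polyhedral.

We have $g(p)<0$ when $p$ gives enough weight to a state in which $a$ is the unique best action. Hence the normal cone at a boundary point $p$ is the cone generated by $\partial g(p)$ (Rockafellar, 1970, Corollary~23.7.1). Moreover, $\partial h(p)$ is the convex hull of $\{0\}\cup\partial g(p)$.

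Let $E$ be the set of boundary points that are not corners. It contains no atom of $M_h$, and so $\partial h(E)$ is null. On the other hand, for every outer normal at a point of $E$, the set $\partial h(E)$ contains a nontrivial segment from the origin in that direction. Integration in polar coordinates shows that these directions form a null set. In the plane, the normals along the interior of a continuously differentiable arc form a connected subset of the circle. Being null, this subset is a single point.
\end{proof}

\subsection{The number of kinks}\label{sec:number}

We return to the basic problem and ask when the series in Corollary~\ref{cor:kinks}(i) is finite. Say that a belief is \emph{reachable} from $p$ if it is the posterior after a history of positive probability along which every consultation is optimal. Cornfeld, Lehrer, and Solan (2024) derive from a rational ratio both the finiteness of the set of relevant posteriors and piecewise linearity. Part (i) below shows that, for reachable beliefs, these two properties are equivalent. Its ``if'' direction adapts their argument, and part (ii) is a version of their Example~3 for any number of consultants and signals.

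Write $\Lambda_{j,s}:=S_j(s|r)/S_j(s|\ell)$ whenever both probabilities are positive.

\begin{theorem}\label{thm:finite}
In the basic problem the following statements hold.
\begin{itemize}
\item[(i)] $V_J(\cdot,c)$ is piecewise linear, with finitely many pieces, if and only if finitely many beliefs are reachable from each prior.
\item[(ii)] Suppose that all signal probabilities are positive and that no nonempty product of ratios $\Lambda_{j,s}$, repetitions allowed, equals $1$. Then for every sufficiently small $c$ the function $V_J(\cdot,c)$ is strictly convex on $(p_L,p_R)$, and its kinks are dense in this interval.
\end{itemize}
\end{theorem}

When $|S|\ge2$, the hypothesis of (ii) excludes only countably many proper algebraic subsets of the signal probabilities. It therefore holds for almost every set of consultants.

\begin{proof}
We work with the odds $z=p/(1-p)$ and the convex function $W(z):=(1+z)V_J(z/(1+z),c)$. It is affine on an interval exactly when $V_J(\cdot,c)$ is affine on the corresponding interval. By \eqref{eq:bellman}, $W$ is the maximum of $zu(R,r)$, $u(L,\ell)$, and the functions
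\[
Q_j(z)=\sum_sS_j(s|\ell)\,W(\Lambda_{j,s}z)+(\text{an affine function of }z),
\]
where the sum is over the signals for which $\Lambda_{j,s}$ is defined. The other signals lead to the beliefs $0$ and $1$, at which the DM stops, and we may ignore them.

Suppose that the set $Y$ of odds reachable from $z$ is finite. By continuity, if $t$ is close to $1$, then for each $y\in Y$ every move that is optimal at $ty$ is optimal at $y$. So optimal play from $tz$ stays in $tY$, and some optimal strategy at $tz$ is described by a map from $Y$ to $A\cup J$. These maps define finitely many strategies, each with a payoff that is affine in the prior. If this holds for every $z$, then $V_J(\cdot,c)$ is piecewise linear near each interior prior. It is affine near $0$ and near $1$, so compactness gives the ``if'' direction of (i).

Call a maximal open interval on which $W$ is affine a \emph{piece}, and measure its length on the logarithmic scale. The pieces are disjoint. Except for the two \emph{end pieces}, which are adjacent to $0$ and to $\infty$, they lie in a compact subinterval of $(0,\infty)$.

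Suppose that $j$ is optimal at a point of a piece $I$. On $I$ the function $W-Q_j$ is concave and nonnegative, and it vanishes at an interior point. Hence it vanishes on all of $I$. It follows that $I$ is not an end piece, because consulting is not optimal at extreme odds. It also follows that each convex summand of $Q_j$ is affine on $I$, so each interval $\Lambda_{j,s}I$ is contained in a piece.

Now consider the paths of optimal consultations that start at a point $z$ of a piece $I$. They remain in pieces that are at least as long as $I$, and there are finitely many such pieces. If a path returns to a piece $I'$ after multiplying the odds by $t$, then $tI'\subseteq I'$, which forces $t=1$. By deleting such loops, we see that every reachable belief is reached by a path of bounded length. So finitely many beliefs are reachable from $z$.

If $W$ has finitely many kinks, then a path from an arbitrary $z$ stays among the kinks until it enters a piece. It enters either at $z$ itself or one step away from a kink, and there are finitely many such points. This proves the ``only if'' direction of (i).

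For (ii), let $(z_L,z_R)$ be the interval of odds that corresponds to $(p_L,p_R)$. As $c\to0$, the value at each prior tends to the value under full information, so $z_L\to0$ and $z_R\to\infty$. Take $c$ so small that $\ln(z_R/z_L)>2\max_{j,s}|\ln\Lambda_{j,s}|$. Every consultant has a ratio above $1$ and a ratio below $1$. Hence at every $z\in(z_L,z_R)$ an optimal consultant has a signal that keeps the odds in $(z_L,z_R)$, and so there is an infinite path of optimal consultations from $z$.

If $z$ were in a piece, this path would return to some piece, and a nonempty product of ratios would equal $1$. Thus $W$ is affine on no subinterval of $(z_L,z_R)$, which is strict convexity. By Corollary~\ref{cor:kinks}, the value is affine on any interval that contains no kink. Hence the kinks are dense.
\end{proof}

\subsection{Consultants who are not discrete}\label{sec:converse}

In this section a consultant may have an arbitrary measurable space of signals. Call him \emph{discrete} if, starting from a full-support prior, the posterior after one signal lies almost surely in a countable set. The posterior is a sufficient statistic, so Theorem~\ref{thm:main} covers all discrete consultants. We now show that it cannot be extended to any other consultant.

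\begin{theorem}\label{thm:converse}
Let $j$ be a consultant who is not discrete. There are two states $r,\ell\in\Omega$ with the following property. Consider the problem with these two states, the single consultant $j$, a fee $c$, and a gain of $1$ for naming the state correctly and $0$ otherwise. For every sufficiently small $c$, its value is not an almost polyhedral function of the prior.
\end{theorem}

\begin{proof}
The posterior is determined by the likelihood ratios of the pairs of states. So there are states $r$ and $\ell$ such that the law, under $\ell$, of the likelihood ratio $\Lambda$ of $r$ to $\ell$ has a non-atomic part on $(0,\infty)$. Exchanging $r$ and $\ell$ if necessary, we may assume that this part gives positive mass to some bounded interval $(1,M)$.

We use the notation of the previous proof. The change of variable from $p$ to $z$ multiplies the second derivative by a positive continuous function. It therefore suffices to show that $W''$ is not purely atomic. Take $c$ so small that $z_R/z_L>M$.

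Let $Q(p)$ be the payoff from consulting once and then continuing optimally. It is convex, and it equals the value on $[p_L,p_R]$. Since $Q(p_R)=p_R$ and $Q(1)=1-c$, its left derivative at $p_R$ is less than $1$. The right derivative of the value at $p_R$ is $1$. So $W$ has a kink at $z_R$, and $W(z)-\mu(z-z_R)^+$ is convex for some $\mu>0$.

On $(z_L,z_R)$ the recursive equation reads
\[
W(z)=E_\ell[W(z\Lambda)]+z(1-E_\ell[\Lambda])-c(1+z).
\]
Hence $W-\mu\varphi$ is convex on this interval, where $\varphi(z):=E_\ell[(z\Lambda-z_R)^+]$. The right derivative of $\varphi$ is $E_\ell[\Lambda\mathbf 1_{\{\Lambda\ge z_R/z\}}]$, so $\varphi''$ has a non-atomic part on $(z_R/M,z_R)$. Since $W''\ge\mu\varphi''$ there, so does $W''$.
\end{proof}

\subsection{Discounted problems}\label{sec:discounted}

Under discounting we need neither a finite state space nor conditional independence. Let $X_{j,k}$, for $j\in J$ and $k\ge1$, be random variables with values in the countable set $S$ and with an arbitrary joint law. The $k$th use of source $j$ reveals $X_{j,k}$ and pays $\xi_{j,k}(x)$. Selecting an action $a$ from the finite, possibly empty, set $A$ pays $\xi_a(x)$ and ends the problem. Here $\xi_{j,k}$ and $\xi_a$ are affine functions of a parameter $x\in\dR^d$, whose coefficients are uniformly bounded random variables. The DM observes only the signals, and her discount factor is $\delta\in(0,1)$.

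An example is a Bernoulli bandit with finitely many arms and any prior, possibly correlated across arms. The parameter $x$ may describe the prizes and the costs of the arms. It may instead describe a prior whose density, relative to a fixed prior, is affine in $x$ with bounded coefficients, since the density can be absorbed into the payoffs.

\begin{theorem}\label{thm:discounted}
The value of every discounted problem of this form is an almost polyhedral function of $x$.
\end{theorem}

\begin{proof}
For a file $D$ put $|D|:=\sum_j|D_j|$, and let $E_D$ be the event that $X_{j,k}=D_{j,k}$ for all $j$ and all $k\le|D_j|$. A history with file $D$ that is consistent with a strategy occurs exactly on $E_D$. Let $V_D(x)$ be the supremum, over continuation strategies, of the expectation of $\mathbf 1_{E_D}$ times the payoff collected after such a history, discounted to the initial stage. This function depends on the history only through $D$, and it is convex. It satisfies
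\[
V_D=\max\Bigl\{\max_a\delta^{|D|}E[\mathbf 1_{E_D}\xi_a],\ \max_j\Bigl[\delta^{|D|}E[\mathbf 1_{E_D}\xi_{j,|D_j|+1}]+\sum_sV_{D^{j,s}}\Bigr]\Bigr\},
\]
where $D^{j,s}$ is obtained by appending $s$ to $D_j$. On any given ball, $|V_D|\le B\delta^{|D|}P(E_D)$ for some constant $B$.

Let $\cD$ consist of the files with $|D|=n$, and of the shorter files that contain a signal outside a finite set $S_0$. The function $H:=\sum_{D\in\cD}V_D$ satisfies
\[
|H|\le B(n+1)^m\Bigl(\delta^n+\sum_{j\in J}\sum_{k\le n}P(X_{j,k}\notin S_0)\Bigr).
\]
This is arbitrarily small for a suitable choice of $n$ and then of $S_0$. Define plans that halt on $\cD$ as in the proof of Lemma~\ref{lem:decomposition}. There are again finitely many plans, and each of them reaches a given file by at most one history. So the value is the maximum of finitely many functions $f_i$, each of which is an affine function plus a subseries of $H$. In particular, $H-f_i$ is convex. Lemma~\ref{lem:geometry} now applies as in the proof of Theorem~\ref{thm:main}.
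\end{proof}

The last example shows that discreteness alone is not enough. When the order of the moves matters, a finite problem can have a smooth and strictly convex value along a line. The example rests on the classical self-similarity of the parabola, which was used in a related way by Yarotsky (2017).

\begin{example}
There are three states, $+1$, $-1$ and $0$, and no signals. At each stage the DM makes a move $e\in\{+1,-1\}$. She does not observe her payoffs, and her discount factor is $1/2$. In a state $\omega\ne0$ the payoff is $e\omega$ and the state does not change. In state $0$ the payoff is $-1/4$, and the state changes to $-e$ with probability $1/2$.

Let $y=P(+1)-P(-1)$ and $s=P(0)$. The value is the unique bounded solution of
\[
v(y,s)=\max_{e=\pm1}\Bigl[ey-\frac s4+\frac12\,v\Bigl(y-\frac{es}{2},\frac s2\Bigr)\Bigr].
\]
This solution is $v(y,s)=\max_{|t|\le1}(2ty-t^2s)$. Indeed, substituting it on the right-hand side gives the maximum of $2t'y-(t')^2s$ over $t'=(e+t)/2$, and $t'$ ranges over $[-1,1]$. On the segment of priors with $s=1/2$ the value is $2y^2$, which has no kinks at all.
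\end{example}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

No strategy yields more than $B\|\lambda\|$, and an immediate action yields at least $-B\|\lambda\|$. If $E_\omega[\tau]$ is finite for every $\omega$ in the support of $\lambda$, then the payoff of the strategy is linear in $w$. Otherwise it is identically $-\infty$. Hence $V_\lambda$ is convex in $w$. The payoff of each strategy is additive and positively homogeneous in $\lambda$, so the supremum is subadditive and positively homogeneous.

A strategy that begins with consultant $j$ consists of one continuation strategy for each signal $s$. Its payoff is the sum over $s$ of the payoffs of these strategies under $\lambda^{j,s}$, less $\sum_\omega\lambda(\omega)w(j,\omega)$. The continuation strategies can be chosen separately, with the one for the $k$th signal within $\ep2^{-k}$ of its supremum. This proves \eqref{eq:bellman}.

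Finally, let $\sigma$ be a strategy that always attains the maximum in \eqref{eq:bellman}, and iterate this equation $n$ times. Then $V_\lambda$ equals the payoff that $\sigma$ collects in the first $n$ stages, plus a remainder whose absolute value is at most $B\sum_\omega\lambda(\omega)P^\sigma_\omega(\tau\ge n)$. It follows that
\[
b\sum_\omega\lambda(\omega)E^\sigma_\omega[\min\{\tau,n\}]\le2B\|\lambda\|\qquad\text{for every }n.
\]
Thus $\tau$ is integrable in every state in the support of $\lambda$, and the remainder tends to $0$. The payoff of $\sigma$ is therefore $V_\lambda$. \qed

\end{document}
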